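# The Price of Successive Refinement in Bayesian Persuasion with Many Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian persuasion game in which an encoder describes a finite i.i.d. source to $K$ decoders by successive refinement, over links of positive rate. The encoder collects a non-negative gain from each decoder. We compare the sum of the $K$ point-to-point optimal gains with its optimal total gain. Let $\kappa=\min\{m+1,a\}$, where $m$ is the number of source symbols and $a\ge2$ bounds the number of actions of a decoder. Fix the prior, a lower bound on the rate of the common link, and a small lower bound on the non-zero probabilities that define the decoders' decision thresholds. We prove that the worst-case ratio is then of order exactly $K^{1-2/\kappa}$. For $a>m$, we also determine its order in these two lower bounds. If $a\ge3$ and the encoder may choose the order of the decoders, the exponent falls to $1-2/(\kappa-1)$, with bounds that match up to a logarithmic factor.

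## I. Introduction

In the Bayesian persuasion game of Kamenica and Gentzkow [2], a sender commits to a signal in order to influence a receiver who has a different objective. Le Treust and Tomala [3] solve this game under a rate constraint. Bou Rouphael and Le Treust [1] extend it to successive refinement, where one decoder observes everything that the other observes, and express the encoder's value by a single-letter program.

The classical question about successive refinement is whether a layered code can serve every decoder as well as a dedicated code. Equitz and Cover [4] characterize when it can, and Lastras and Berger [5] show that the rate loss is bounded for squared error. With strategic decoders there is a second obstacle, since the information that persuades one decoder may dissuade all those who are better informed. The size of this loss is not addressed in [1], nor in its sequels on other networks [6], [7]. Without rate constraints, nested information is studied in [8]–[10]. Babichenko et al. [9] show that it is worse than private communication in some games, and give an approximation scheme for additive gains. Dughmi and Xu [11] obtain a polynomial gap between private and public persuasion. For nested information with a fixed source and additive gains, we know of no estimate of the order of the loss within the trivial range from $1$ to $K$.

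In this paper, we determine how close the best code for the model of [1], with $K$ decoders and additive non-negative gains, can come to the point-to-point values. For a fixed prior, rate and margin (Definition 3), the worst-case loss is a factor of order $K^{1-2/\kappa}$, where $\kappa=\min\{m+1,a\}$. Thus it is bounded for two actions, and it is $K^{1/3}$ for a binary source with three or more actions. For $\kappa\ge3$, the freedom to order the decoders replaces $\kappa$ by $\kappa-1$, up to a logarithmic factor. The proofs determine how many of $K$ prescribed points a bounded martingale can visit at prescribed times.

Several ideas are borrowed. Concavification and the variation of belief martingales go back to [13]. The smoothing in Lemma 6 is a functional form of Dudley's method for approximating convex bodies [14]. Lemma 5 is modelled on the Krylov–Tso maximum principle [15], [16]. Its exponent is also that of the number of convex layers of a random set [17], [18].

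### A. Notations

The source alphabet is $\mathcal U=\{1,\dots,m\}$ with $m\ge2$. The prior $P$ satisfies $p=\min_uP(u)>0$. A belief is an element of the simplex $\Delta(\mathcal U)$, and $e_u$ is the point mass at $u$. Inequalities between vectors are coordinatewise. We write $|\cdot|$ for the Euclidean norm and $\|w\|_\beta=(\sum_kw_k^\beta)^{1/\beta}$. Logarithms are in base 2. The positive constants $c,C$ may change from line to line. They depend only on $P$, or only on the dimension in Lemmas 5 and 6.

Pinsker's inequality and the $\chi^2$ bound give
$$|q-P|^2\le D(q\|P)\le C|q-P|^2. \tag{1}$$
Every belief $q$ belongs to a splitting
$$P=pq+(1-p)q',\qquad q'\in\Delta(\mathcal U),\quad |q'-P|\le|q-P|. \tag{2}$$
Let $r_0=p/(4m)$. For $0<r\le r_0$ and $x\in[-2,2]^{m-1}$, we put
$$\phi_r(x)=P+r\sum_{u<m}x_u(e_u-e_m),\qquad\text{so that }\ \tfrac12P\le\phi_r(x)\le\tfrac32P. \tag{3}$$
A *belief martingale* is a martingale $X_0=P,X_1,\dots,X_K$ in $\Delta(\mathcal U)$. A mixture of belief martingales is again one.

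## II. System Model

We number the decoders from the least to the best informed, which reverses the convention of [1]. The source $U^n$ is i.i.d. with law $P$. The links have rates $R_1,\dots,R_K>0$, and $\bar R_k=R_1+\dots+R_k$.

**Definition 1.** An encoding strategy $\sigma$ maps $U^n$, possibly at random, to messages $M_k\in\{0,1\}^{\lfloor nR_k\rfloor}$ for $k\le K$. A strategy $\tau_k$ of decoder $k$ maps $(M_1,\dots,M_k)$, possibly at random, to a sequence $V_k^n$ over a finite set $\mathcal V_k$. Given a distortion function $d_k:\mathcal U\times\mathcal V_k\to\mathbb R$, the set $BR_k(\sigma)$ consists of the strategies that minimize $\mathbb E\sum_td_k(U_t,V_{k,t})$.

**Definition 2.** The encoder's distortion is $-\sum_kg_k(u,v_k)$, with gains $g_k\ge0$. Its optimal gain is
$$G^{\rm sr}=\sup_n\ \sup_\sigma\ \min_{\tau_k\in BR_k(\sigma),\,k\le K}\ \mathbb E\Big[\frac1n\sum_{t=1}^n\sum_{k=1}^Kg_k(U_t,V_{k,t})\Big].$$
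We denote by $G_k(R)$ the same quantity when decoder $k$ is alone, with a link of rate $R$. The point-to-point benchmark is $G^{\rm pp}=\sum_kG_k(\bar R_k)$.

For a belief $q$, let
$$V_k^\star(q)=\operatorname*{argmin}_{v}\sum_uq(u)d_k(u,v),\qquad \gamma_k(q)=\min_{v\in V_k^\star(q)}\sum_uq(u)g_k(u,v).$$
The function $\gamma_k$ is lower semi-continuous, because $V_k^\star(q')\subset V_k^\star(q)$ for $q'$ near $q$.

**Definition 3.** The game has *margin* $\eta$ if every non-zero coordinate of every vertex of every polytope $\Pi_{k,v}=\{q:v\in V_k^\star(q)\}$ is at least $\eta$.

**Remark 1.** Every game has a positive margin. For a binary source, the condition says that the decision thresholds other than $0$ and $1$ lie in $[\eta,1-\eta]$. If the distortions are integers of absolute value at most $B\ge1$, Cramer's rule gives the margin $1/(m!\,(2B)^{m-1})$.

**Lemma 1.** *The value $G^{\rm sr}$ is the supremum of $\sum_k\mathbb E\gamma_k(X_k)$ over the finitely valued belief martingales such that $\mathbb E D(X_k\|P)\le\bar R_k$ for all $k$.*

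For one and two decoders, this is the belief form of the coding theorems of [3] and [1]. We use it only as a tool, and prove it in Appendix A. It implies $\max_kG_k(\bar R_k)\le G^{\rm sr}\le G^{\rm pp}$.

## III. Main Result

**Definition 4.** Fix $P$, $K\ge1$, $a\ge2$, $R>0$ and $0<\eta\le p/8$. A game is *admissible* if it has $K$ decoders, at most $a$ actions per decoder, margin $\eta$, and a positive benchmark. The *price of successive refinement* is
$$\rho=\sup\ G^{\rm pp}/G^{\rm sr},$$
where the supremum is over admissible games and positive rates with $R_1\ge R$. We put
$$\kappa=\min\{m+1,a\},\qquad \Lambda_j=\min\Big\{K,\ \log^j\frac1\eta+\log\Big(2+\frac1R\Big)\Big\}.$$

**Theorem 1.** *Every admissible game, with positive rates and $R_1\ge R$, satisfies*
$$\sum_kG_k(\bar R_k)^{\kappa/2}\le C\,\Lambda_{m-1}\,(G^{\rm sr})^{\kappa/2}. \tag{4}$$
*Moreover,*
$$\rho\le C\,K^{1-2/\kappa}\,\Lambda_{m-1}^{2/\kappa}\quad\text{for }a\ge2,\qquad\qquad \rho\ge c\,K^{1-2/\kappa}\,\Lambda_{\kappa-2}^{2/\kappa}\quad\text{for }a\ge3.$$

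Since $\rho\ge1$, it follows that $\rho=\Theta(K^{1-2/\kappa})$ for all $a\ge2$ when $P$, $\eta$ and $R$ are fixed. If $a>m$, then $\kappa-2=m-1$ and the two bounds agree uniformly in $K$, $\eta$ and $R$.

**Definition 5.** Let $G^{\rm free}(R)$ be the supremum of $G^{\rm sr}$ over all orders of the decoders and all positive rates with sum $R$. Let $\rho^{\rm free}$ be the supremum of $\sum_kG_k(R)/G^{\rm free}(R)$ over admissible games.

**Theorem 2.** *For $a\ge3$,*
$$c\Big(\frac K{\log2K}\Big)^{1-\frac2{\kappa-1}}\le\rho^{\rm free}\le C\,K^{1-\frac2{\kappa-1}}\,\Lambda_{m-1}^{\frac2{\kappa-1}}.$$

**Remark 2.** We do not know whether the factor $\log 2K$ can be removed from Theorem 2. We do not claim that the dependence on $\eta$ and $R$ is sharp there, or in Theorem 1 when $a\le m$.

The theorems are proved in Sec. IV and V. Both sections use the following recursion.

**Definition 6.** Let $Q=[-2,2]^s$, and consider targets $y_1,\dots,y_K\in[-1,1]^s$ with weights $w_k\ge0$. Put $F_K=0$. For $k=K,\dots,1$, put $h_k=F_k(y_k)+w_k$ and, for $x\in Q$,
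$$F_{k-1}(x)=\max\{\theta h_k+(1-\theta)F_k(z):\ \theta\in[0,1],\ z\in Q,\ \theta y_k+(1-\theta)z=x\}. \tag{5}$$
Finally, let $F^\star=\max_QF_0$.

The function $F_{k-1}$ is the least concave majorant of $F_k+w_k\mathbf 1_{\{y_k\}}$. Hence the $F_k$ are concave, continuous and piecewise affine, and $0=F_K\le\dots\le F_0$.

**Lemma 2.** *Every martingale $Y$ in $Q$ satisfies*
$$\mathbb E\Big[\sum_{j>k}w_j\mathbf 1\{Y_j=y_j\}\ \Big|\ Y_0,\dots,Y_k\Big]\le F_k(Y_k).$$
*Some finitely valued martingale in $Q$ with $Y_0=0$ satisfies $\sum_kw_k\mathbb P(Y_k=y_k)\ge F^\star/2$.*

*Proof.* The first claim follows by backward induction from Jensen's inequality. The maximizing splittings in (5) define a martingale that collects $F_0(0)$. If $x$ maximizes $F_0$, then $F_0(0)\ge\frac12(F_0(x)+F_0(-x))\ge F^\star/2$. ∎

## IV. Converse Proofs of Theorems 1 and 2

### A. Decoders with a Single Target

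Let $a\ge3$. We first reduce to the case $m=\kappa-1$. If $a\le m$, we merge the symbols into $a-1$ classes and let all distortions and gains depend only on the class.

By Lemma 1, the values are those of the merged game. Indeed, merging does not increase divergences, and a belief on the classes lifts with the same divergence by using $P$ within each class. The margin is also preserved, because a vertex of a lifted polytope charges at most one symbol per class and projects onto a vertex.

From now on $m=\kappa-1$, $s=m-1\ge1$ and $R_*=\min\{R,1\}$. We call a belief martingale *feasible* if $\mathbb E|X_K-P|^2\le2R_*$. By (1) and $|q-P|^2\le2$, the martingales of Lemma 1 are feasible whenever $\bar R_K\le2R$.

**Lemma 3.** *Let $q_1,\dots,q_K$ be fully supported beliefs, let $w_k>0$, and suppose that $\sum_kw_k\mathbb P(X_k=q_k)\le W$ for all feasible martingales. Then there is a game with $m+1$ actions per decoder and margin $\frac12\min_{k,u}q_k(u)$ such that*
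$$G_k(R)\ge c\,w_k\min\{1,R/|q_k-P|^2\}, \tag{6}$$
*and $\sum_k\mathbb E\gamma_k(X_k)\le2W$ for all feasible martingales. If the hypothesis holds for every order of the decoders, one game satisfies the conclusion for every order.*

*Proof.* Fix $0<\varepsilon\le1/2$. Decoder $k$ has the actions $\mathcal U\cup\{*\}$, with
$$d_k(u,v)=-\frac{\mathbf 1\{u=v\}}{q_k(u)}\quad(v\in\mathcal U),\qquad d_k(u,*)=-\frac1{(m-\varepsilon)q_k(u)}.$$
The gain is $w_k$ for the action $*$, and zero otherwise.

For a belief $x$, let $y(u)$ be proportional to $x(u)/q_k(u)$, with $\max_uy(u)=1$. Then $x(u)\ge q_k(u)y(u)$. The action $*$ is optimal exactly when $\sum_uy(u)\ge m-\varepsilon$, which forces $y\ge1-\varepsilon$. The region of $v\in\mathcal U$ corresponds to the truncated cube
$$\Big\{y\in[0,1]^m:\ y(v)=1,\ \sum_uy(u)\le m-\varepsilon\Big\},$$
whose vertices have coordinates in $\{0,1-\varepsilon,1\}$. The correspondence is projective, so it preserves vertices. This gives the margin.

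At $q_k$, the action $*$ is the only optimal one, so $\gamma_k(q_k)=w_k$. Use the splitting (2) with probability $\min\{1,R/(C|q_k-P|^2)\}$, and stay at $P$ otherwise. By (1) and Lemma 1, this gives (6).

Finally, $\gamma_k\le w_k\mathbf 1_{\Pi_{k,*}}$, and the closed sets $\Pi_{k,*}$ decrease to $\{q_k\}$ as $\varepsilon\to0$. The laws of feasible martingales form a weakly compact set. If the bound $2W$ failed along a sequence $\varepsilon\to0$, the portmanteau theorem would give a limit law with $\sum_kw_k\mathbb P(X_k=q_k)\ge2W$. This is impossible, since $W>0$. The last claim holds because there are finitely many orders. ∎

We call $k$ a *visit* if $X_k=q_k$. Let $\nu_1<\nu_2<\cdots$ be the visits and $\nu_0=0$. Optional stopping and the orthogonality of increments give, for every feasible martingale,
$$\mathbb E\sum_i|X_{\nu_i}-X_{\nu_{i-1}}|^2\le2R_*,\qquad\text{hence}\qquad \mathbb P(\text{some visit})\le\frac{2R_*}{\min_k|q_k-P|^2}. \tag{7}$$

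### B. Fixed Order

Take $R_1=R$, and let the other rates have sum at most $R$. For an integer $1\le L\le K$, put
$$N=\lfloor(K/L)^{1/\kappa}\rfloor,\qquad \mathcal G=\{1,1+1/N,\dots,2-1/N\}^s.$$
A *round* lists the points of $\mathcal G$ once. A *batch* consists of $N^2$ consecutive rounds, that is, of $N^\kappa$ decoders. We use $L$ consecutive batches, each with its own embedding of $\mathcal G$ in the simplex. The remaining decoders have one action and no gain, and we ignore them.

A *move* is a visit whose target differs from that of the preceding visit in the same batch. A visit that is neither a move nor the first of its batch lies in a later round than the preceding one. Hence, in each batch,
$$\#\text{visits}\le N^2\,\mathbf 1\{\text{the batch is visited}\}+\#\text{moves}. \tag{8}$$
In both examples below, Lemma 3 applies with $W=CN^2R_*$, and (6) gives $G_k(R)\ge cR_*$ for each of the $LN^\kappa$ decoders. Therefore
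$$\rho\ge cLN^{\kappa-2}\ge cK^{1-2/\kappa}L^{2/\kappa}. \tag{9}$$

*1) Targets near the prior.* Let $L=\min\{K,1+\lfloor\frac14\log(1/R_*)\rfloor\}$ and $\varrho_j=4^{1-j}r_0$. Batch $j\le L$ has the targets $\phi_{\varrho_j}(\mathcal G)$ and the weight $\varrho_j^2$. By (3), the margin is at least $p/4$. By (6), $G_k(R)\ge c\min\{\varrho_j^2,R\}\ge cR_*$.

A target of batch $j$ is at distance at least $\varrho_j/2$ from $P$ and from the targets of the other batches. Distinct targets of batch $j$ are at least $\varrho_j/N$ apart. By (8), the total weight of the visits is therefore at most $4N^2\sum_i|X_{\nu_i}-X_{\nu_{i-1}}|^2$. By (7), we may take $W=8N^2R_*$.

*2) Targets near the boundary.* Let
$$\Gamma=4/p,\qquad L_0=\Big\lfloor\frac{\log(1/(2\eta))}{\log\Gamma}\Big\rfloor\ge1,\qquad L=\min\{K,L_0^s\}.$$
Index the batches by distinct vectors $\mathbf i\in\{1,\dots,L_0\}^s$, in order of non-increasing sum. Batch $\mathbf i$ has unit weights and the targets
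$$q(u)=x_u\Gamma^{-i_u}\quad(u\le s),\qquad x\in\mathcal G.$$
These satisfy $q(u)\le p/2$ for $u\le s$, so $q(m)\ge1/2$ and $|q-P|\ge p/2$. The margin is at least $\Gamma^{-L_0}/2\ge\eta$, and (6) gives $G_k(R)\ge cR_*$.

Condition on the history up to the first visit of batch $\mathbf i$. Any later batch $\mathbf i'$ has $i'_u<i_u$ for some $u$. To visit it, the non-negative martingale $X_k(u)$ must climb from at most $2\Gamma^{-i_u}$ to at least $\Gamma^{1-i_u}$. By the maximal inequality, this happens for some $u$ with probability at most $2s/\Gamma\le1/2$. With (7), the expected number of visited batches is at most $2\,\mathbb P(\text{some visit})\le CR_*$.

To count the moves in batch $\mathbf i$, let $\Phi(q)=\sum_{u\le s}(\Gamma^{i_u}q(u))^{1/2}$. This function is concave and non-negative, and it is at most $s\sqrt2$ on the targets of the batch. For such a target $q$ and any belief $q'$, put
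$$\Psi(q,q')=\Phi(q)+\nabla\Phi(q)\cdot(q'-q)-\Phi(q')\ge0.$$
If $q'$ is another target of the batch, then
$$\Psi(q,q')=\sum_{u\le s}\frac{(\sqrt{x'_u}-\sqrt{x_u})^2}{2\sqrt{x_u}}\ge\frac1{23N^2}.$$
Sum $\Psi$ over the pairs of successive visits in the batch, and over the pair formed by its last visit and $X_K$. By optional stopping, the gradient terms have mean zero, and the other terms telescope. Given that the batch is visited, the expected number of moves is thus at most $23\sqrt2\,sN^2$. By (8), we may take $W=CN^2R_*$.

The larger of the two values of $L$ is at least $c\Lambda_{\kappa-2}$. Hence (9) proves the lower bound of Theorem 1. ∎

### C. Free Order

Repeated targets are useless here, since the encoder could place them consecutively. We use targets that do not crowd into any thin convex set.

**Definition 7.** Points $y_1,\dots,y_K\in\mathbb R^s$ are *$(b,\delta)$-spread* if, for every $k$, every set of $b$ other indices contains $j_1,\dots,j_s$ with
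$$|\det(y_{j_1}-y_k,\dots,y_{j_s}-y_k)|\ge\delta.$$

**Lemma 4.** *Every cube of side $r_0$ contains $K$ points that are $(b,\delta)$-spread, with $b\le C\log2K$ and $\delta\ge cb/K$.*

*Proof.* Let $b'=\lceil(s+1)\log2K\rceil$, $b=b'+s$ and $\delta=b'r_0^s/(2^{s+1}eK)$. Draw the points independently and uniformly.

Suppose that the condition fails for $k$ and a set of $b$ indices. Choose $j_1,\dots,j_s$ in this set with the largest absolute determinant, which is almost surely non-zero. By Cramer's rule, the other $b'$ points lie in $y_k+\sum_i[-1,1](y_{j_i}-y_k)$, a set of volume less than $2^s\delta$. The probability of a failure is therefore at most
$$K^{s+1}\Big(\frac{eK}{b'}\cdot\frac{2^s\delta}{r_0^s}\Big)^{b'}=K^{s+1}2^{-b'}<1.\qquad∎$$

**Lemma 5.** *If the targets of Definition 6 are $(b,\delta)$-spread and have unit weights, then*
$$F^\star\le\max\{2b+2,\ C(Kb^s/\delta)^{1/(s+1)}\}.$$

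*Proof.* Suppose that $F^\star>2b+2$. Identify an affine function $\ell$ on $\mathbb R^s$ with its $s+1$ coefficients. The convex set
$$\Omega=\{\ell:\ F^\star/2\le\ell\le3F^\star/4\text{ on }Q\}$$
has volume $c(F^\star)^{s+1}$. Each $\ell\in\Omega$ majorizes $F_K$ but not $F_0$. By (5), $\Omega$ is therefore covered by the convex sets
$$\Omega_k=\{\ell\in\Omega:\ \ell\ge F_k\text{ on }Q,\ \ell(y_k)<h_k\}.$$

Fix $k$ such that $\Omega_k$ has positive volume. Let $\ell_0\in\Omega_k$ be its centroid, and put $\ell_1=\ell_0-b-1$ and $E_j=\max_Q(F_j-\ell_1)$. Then $E_K\le0$ and $E_k\ge F_k(y_k)-\ell_1(y_k)>b$. Moreover, (5) gives
$$E_{j-1}=\max\{E_j,\ h_j-\ell_1(y_j)\}\le E_j+1.$$
Hence at least $b$ indices $j>k$ satisfy $h_j>\ell_1(y_j)$. Choose $j_1,\dots,j_s$ among them as in Definition 7.

For each such $j$, the function $\ell\mapsto\ell(y_j)-h_j$ is non-negative on $\Omega_k$, because $F_k(y_j)\ge h_j$. Its mean over $\Omega_k$ is $\ell_0(y_j)-h_j<b+1\le2b$. By Markov's inequality, on at least half of the volume of $\Omega_k$,
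$$\ell(y_k)\in[h_k-1,h_k],\qquad \ell(y_{j_i})\in[h_{j_i},h_{j_i}+4sb]\quad(i\le s).$$
The linear map $\ell\mapsto(\ell(y_k),\ell(y_{j_1}),\dots,\ell(y_{j_s}))$ has absolute determinant at least $\delta$. Thus $\operatorname{vol}\Omega_k\le2(4sb)^s/\delta$. Summing over $k$ proves the lemma. ∎

Identify a belief with its first $s$ coordinates, so that $\Delta(\mathcal U)\subset[-1,1]^s$. Take the points of Lemma 4 in the cube $\phi_{r_0}([1,2]^s)$ as targets, with unit weights. For every order, Lemma 5 gives
$$F^\star\le CK^{\frac2{s+1}}(\log2K)^{\frac{s-1}{s+1}}.$$
By Lemma 2, given that the first visit occurs at time $k$, the expected number of visits is at most $h_k\le F^\star$. By (7), some visit occurs with probability at most $CR_*$. Lemma 3 now gives a game of margin $p/4$ with
$$\sum_kG_k(R)\ge cKR_*,\qquad G^{\rm free}(R)\le CR_*K^{\frac2{s+1}}(\log2K)^{\frac{s-1}{s+1}}.$$
Since $s+1=\kappa-1$, the lower bound of Theorem 2 follows. ∎

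## V. Achievability Proofs of Theorems 1 and 2

### A. Visiting Arbitrary Targets

**Lemma 6.** *Let $s\ge0$, $y_1,\dots,y_K\in[-1,1]^s$ and $w_k\ge0$. Some finitely valued martingale in $[-2,2]^s$ with $Y_0=0$ satisfies*
$$\sum_kw_k\mathbb P(Y_k=y_k)\ge c\,\|w\|_{(s+2)/2}.$$
*If $s\ge1$ and the first coordinates of the targets are non-decreasing, the norm can be replaced by $\|w\|_{(s+1)/2}$.*

*Proof.* The first claim is trivial if $s=0$ or $w=0$. Otherwise, define for $x\in Q$
$$\tilde F_k(x)=\max_{z\in Q}\{F_k(z)-F^\star|x-z|^2\},\qquad\text{so that }\ 0\le\tilde F_K\le\dots\le\tilde F_0\le F^\star.$$
Let $\xi$ be a supergradient of $F_k$ at $y_k$. Since $0\le F_k\le F^\star$ on $y_k+[-1,1]^s$, each coordinate of $\xi$ is at most $F^\star$ in absolute value. Thus $z_k=y_k-\xi/(2F^\star)$ lies in $[-\frac32,\frac32]^s$.

We bound $F_k$ by its tangent in the definition of $\tilde F_k$, and choose $z=y_k$ in that of $\tilde F_{k-1}$. This gives
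$$\tilde F_k(x)\le F_k(y_k)+\xi\cdot(x-y_k)+\frac{|\xi|^2}{4F^\star},\qquad \tilde F_{k-1}(x)\ge F_k(y_k)+w_k-F^\star|x-y_k|^2.$$
Subtracting, we obtain
$$\tilde F_{k-1}(x)-\tilde F_k(x)\ge w_k-F^\star|x-z_k|^2.$$
Since $w_k\le F^\star$, the ball of radius $\frac12\sqrt{w_k/F^\star}$ around $z_k$ lies in $Q$. The difference is at least $3w_k/4$ on this ball, and it is non-negative elsewhere. Integrating over $Q$ and summing over $k$ yields
$$c\sum_kw_k(w_k/F^\star)^{s/2}\le4^sF^\star.$$
Hence $F^\star\ge c\|w\|_{(s+2)/2}$, and Lemma 2 gives the first claim.

For the second claim, write $y_k=(t_k,y'_k)$ with $t_1\le\dots\le t_K$, and let $\Theta$ be uniform on $[0,1]$. The process
$$Z_k=-2+(t_k+2)\,\mathbf 1\{\Theta\le1/(t_k+2)\}$$
is a martingale with mean $-1$. Use it with probability $2/3$, and use the constant $2$ otherwise. The mixture has mean $0$ and equals $t_k$ at time $k$ with probability at least $2/9$. Pair it with an independent martingale given by the first claim for the targets $y'_k$, in dimension $s-1$. ∎

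### B. Reduction to One Target per Decoder

**Lemma 7.** *Consider an admissible game and numbers $B_1,\dots,B_K\ge R$. The decoders with $G_k(B_k)>0$ can be divided into at most $C\Lambda_{m-1}$ groups with the following property. Each group has a radius $r>0$, a dimension $s\le\kappa-2$, and an affine map $\psi:[-2,2]^s\to\Delta(\mathcal U)$ with values within distance $Cr$ of $P$. Each of its decoders has a target $y_k\in[-1,1]^s$ such that*
$$\mu_kw_k\ge\frac{G_k(B_k)}{36m},\qquad\text{where }\ w_k=\gamma_k(\psi(y_k)),\quad \mu_k=\min\{1,B_k/r^2\}. \tag{10}$$

*Proof. 1) One belief.* Let $\lambda_k(q)=\min\{1,B_k/|q-P|^2\}$ and $A_k=\sup_q\lambda_k(q)\gamma_k(q)$. Then $\gamma_k(q)\le A_k(1+|q-P|^2/B_k)$, so (1) and Lemma 1 give $G_k(B_k)\le2A_k$. Choose $q_k$ with $\lambda_k(q_k)\gamma_k(q_k)\ge G_k(B_k)/3$.

Fix $v_0\in V_k^\star(q_k)$. For $v\ne v_0$, define the linear form
$$f_v(q)=\sum_uq(u)\big(d_k(u,v)-d_k(u,v_0)\big).$$
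On $\Pi_{k,v_0}$ all these forms are non-negative, and $v$ is optimal exactly when $f_v=0$.

*2) Cells.* A *cell* is an affine map $\phi:[-2,2]^{m-1}\to\Delta(\mathcal U)$ with $\frac12\phi(0)\le\phi\le\frac32\phi(0)$. Its *core* is $\phi([-1,1]^{m-1})$. We assign a cell and a radius to each decoder.

Suppose first that $|q_k-P|\le r_0$. Consider the radii $r_0,r_0/2,r_0/4,\dots$, down to the first one whose square is at most $R$. There are at most $C\log(2+1/R)$ of them. Assign to $k$ the smallest of these radii $r$ with $|q_k-P|\le r$, and the cell $\phi_r$, whose core contains $q_k$. Either $|q_k-P|>r/2$ or $\mu_k=1$. In both cases $\lambda_k(q_k)\le4\mu_k$.

Suppose now that $|q_k-P|>r_0$. Assign the radius $r=r_0$, so that $\lambda_k(q_k)\le\mu_k$. Write $q_k$ as a convex combination, with positive weights, of at most $m$ vertices of $\Pi_{k,v_0}$. Let $\bar q_k$ be the uniform average of these vertices. The same forms $f_v$ vanish at $q_k$ and at $\bar q_k$, and $\bar q_k\ge q_k/m$. Since $g_k\ge0$, we get $\gamma_k(\bar q_k)\ge\gamma_k(q_k)/m$. We replace $q_k$ by $\bar q_k$, whose non-zero coordinates are at least $\eta/m$.

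Classify these beliefs by their support and by the integer parts of $\log q(u)/\log(1+\frac1{4m})$ on the support. The largest coordinate lies in $[1/m,1]$, so there are at most $C\log^{m-1}(1/\eta)$ classes. In each class, pick a belief $z$ and a symbol $u_0$ that maximizes $z$. Then
$$\phi(x)=z+\frac1{4m}\sum_{u\ne u_0}x_uz(u)(e_u-e_{u_0})$$
is a cell whose core contains the class. Its values lie within $\sqrt2\le Cr_0$ of $P$.

At this point, each $q_k$ lies in the core of its cell, and $\mu_k\gamma_k(q_k)\ge G_k(B_k)/(12m)$.

*3) Faces.* Adding zero forms if necessary, list the forms as $f_1,\dots,f_{a-1}$. Maximize $f_{a-1}(\phi(x))$ over the non-empty polytope
$$\{x\in[-1,1]^{m-1}:\ f_i(\phi(x))\ge f_i(q_k)\text{ for }i\le a-2\},$$
and let $x_k$ be an optimal vertex. Among $m-1$ independent constraints that are tight at $x_k$, at most $a-2$ are not facets of the cube. Hence $x_k$ lies in a face of the cube of dimension at most $\min\{m-1,a-2\}=\kappa-2$.

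All the forms satisfy $f_i(\phi(x_k))\ge f_i(q_k)$, so $V_k^\star(\phi(x_k))\subset V_k^\star(q_k)$. Also $\phi(x_k)\ge q_k/3$. Therefore $\gamma_k(\phi(x_k))\ge\gamma_k(q_k)/3$.

Group the decoders by cell, radius and face. The map $\psi$ is the restriction of $\phi$ obtained by freezing the fixed coordinates of the face, and $y_k$ consists of the other coordinates of $x_k$. A cube has $3^{m-1}$ faces, and at most $K$ groups are non-empty. ∎

### C. Achievability Scheme

*1) Fixed order.* Let $\beta=\kappa/2\ge1$. Apply Lemma 7 with $B_k=\bar R_k$, and fix a group $\mathcal K$. For $i\ge0$, let
$$\mathcal K_i=\{k\in\mathcal K:\ 2^{-i-1}<\mu_k\le2^{-i}\}.$$
We consider only the non-empty classes, and denote by $k_i$ the first element of $\mathcal K_i$.

Define a belief martingale $X^i$ as follows. It equals $P$ before time $k_i$. It then performs the splitting (2) with $q=\psi(0)$. On the branch $q'$, it stays constant. On the branch $\psi(0)$, it follows the image under $\psi$ of the martingale of Lemma 6 for the targets of $\mathcal K_i$. It takes one step at each time in $\mathcal K_i$, the first step being merged with the splitting. Since $(s+2)/2\le\beta$,
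$$\sum_k\mathbb E\gamma_k(X^i_k)\ge c\,\|(w_k)_{k\in\mathcal K_i}\|_\beta.$$
By (1) and (2), $D(X_k^i\|P)\le C_1r^2\,\mathbf 1\{k\ge k_i\}$ for a constant $C_1\ge1$.

Let $X$ follow $X^i$ with probability $2^{-i}/(4C_1)$, and stay at $P$ otherwise. If $k_i\le k$, then $2^{-i}<2\mu_{k_i}\le2\bar R_k/r^2$. Summing a geometric series gives, for every $k$,
$$\mathbb ED(X_k\|P)\le\frac{r^2}4\sum_{i:\,k_i\le k}2^{-i}\le\bar R_k.$$
Lemma 1, the triangle inequality and (10) now give
$$G^{\rm sr}\ge c\sum_i\|(\mu_kw_k)_{k\in\mathcal K_i}\|_\beta\ge c\,\|(G_k(\bar R_k))_{k\in\mathcal K}\|_\beta.$$
Raising to the power $\beta$ and summing over the groups proves (4). Hölder's inequality gives the upper bound on $\rho$, which completes the proof of Theorem 1. ∎

*2) Free order.* Let $\beta=(\kappa-1)/2\ge1$. Put rate at least $R/2$ on the first link. Apply Lemma 7 with $R/2$ in place of $R$ and with all $B_k=R/2$. This changes $\Lambda_{m-1}$ by at most a constant factor. Mixing with the constant martingale shows that $G_k(R/2)\ge G_k(R)/2$.

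Given a group $\mathcal K$, order its decoders by the first coordinate of their targets. Repeat the scheme above with the second claim of Lemma 6, or with the first claim if $s=0$. We obtain
$$G^{\rm free}(R)\ge c\,\|(G_k(R))_{k\in\mathcal K}\|_\beta.$$
Summing the $\beta$-th powers over the groups and applying Hölder's inequality completes the proof of Theorem 2. ∎

### D. Special Cases

*1) Binary source.* For $m=2$ and $a\ge3$, the price is of order
$$K^{1/3}\min\{K,\ \log(1/\eta)+\log(2+1/R)\}^{2/3}.$$
If the encoder may order the decoders, it is bounded in $K$ for fixed $\eta$ and $R$.

*2) Vanishing margin or rate.* For $a\ge3$, the price becomes of order $K$ as $\eta\to0$ or $R\to0$. Neither parameter can be removed from Theorem 1.

*3) Unlimited rates.* For $R=1$, every belief martingale is feasible. In the first example of Sec. IV-B, layered links of arbitrary rates therefore lose a factor $cK^{1-2/\kappa}$ against separate links of one bit per symbol.

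*4) Aligned objectives.* If $d_k=-g_k$ for all $k$, revealing the source to all decoders with probability $\min\{1,R_1/\log m\}$ secures that fraction of $G^{\rm pp}$, whatever $K$ is. At a fixed rate, the growth of the price is thus due to the decoders' incentives.

## Appendix A: Proof of Lemma 1

*1) Converse.* Fix $\sigma$, let $T$ be an independent uniform stage, and let $X_k$ be the conditional law of $U_T$ given $(M_1,\dots,M_k,T)$. This is a belief martingale. A best response chooses an action of $V_k^\star(X_k)$ at each stage, so the worst best responses yield exactly $\sum_k\mathbb E\gamma_k(X_k)$. Since the source is i.i.d.,
$$\mathbb ED(X_k\|P)=I(U_T;M_1,\dots,M_k,T)\le\tfrac1nI(U^n;M_1,\dots,M_k)\le\bar R_k.$$

*2) Inner code.* Fix a martingale as in the lemma, and put $I_k=\mathbb ED(X_k\|P)$, with $I_0=0$. After mixing with the constant martingale, at an arbitrarily small loss, we may assume that $I_k<\bar R_k$. Draw $U$ with conditional law $X_K$ given the martingale. Then $X_k$ is the law of $U$ given $(X_1,\dots,X_k)$, and $I_k=I(U;X_1,\dots,X_k)$.

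Apply the covering lemma [19, Lemma 3.3] one layer at a time, as in [1]. For block lengths $l\to\infty$, this gives deterministic indices $J_k=J_k(U^l)\in\{0,1\}^{b_k}$ with $b_k/l\to I_k-I_{k-1}$, and codewords $\hat X_k^l(J_1,\dots,J_k)$. At a uniform stage $T$, the law of $(U_T,\hat X_{1,T},\dots,\hat X_{K,T})$ tends to that of $(U,X_1,\dots,X_K)$. With $J=(J_1,\dots,J_K)$ and $b=\sum_kb_k$, it follows that
$$H(J)\ge l\,I(U_T;J,T)\ge lI_K-o(l)=b-o(l). \tag{11}$$

*3) Outer code.* The code of [1] is described for the case where each link carries its own layer. Here a layer may have to travel on an earlier link. We hide it with a short reused key, an idea taken from Schieler and Cuff [12].

Fix $N$ such that $I_k-I_{k-1}<NR_k$ and $(N+1)I_k<N\bar R_k$ for all $k$. Encode $N$ blocks $U^{(1)},\dots,U^{(N)}$ separately into indices $J_k^{(i)}$, so that $n=Nl$. Draw independent uniform keys $S_k\in\{0,1\}^{b_k}$, and let $Z$ be the list of all the strings $J_k^{(i)}\oplus S_k$, sorted by $k$. Link $k$ carries $S_k$. The remaining bits of the links $1,2,\dots,K$ carry $Z$, followed by zeros.

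For large $l$, the choice of $N$ ensures that everything fits, and that $Y_k=(M_1,\dots,M_k)$ determines all $J_j^{(i)}$ with $j\le k$. Moreover, $Y_k$ is a function of $(S_1,\dots,S_k,Z)$.

*4) Control of beliefs.* Given $U^{(i)}$, the list $Z$ is in bijection with the keys and the indices of the other blocks. By (11),
$$I(U^{(i)};Z)\le Nb-\big(b+(N-1)H(J)\big)=o(l).$$
Hence $I(U^{(i)};Y_k)\le b_1+\dots+b_k+o(l)$. For $T$ uniform over all $n$ stages, this gives $I(U_T;Y_k,T)\le I_k+o(1)$.

The vector $A=(\hat X_{1,T},\dots,\hat X_{k,T})$ is a function of $(Y_k,T)$, and $I(U_T;A)\to I_k$. As in [1] and [3], we conclude that
$$\mathbb E\,D\big(P_{U_T|Y_k,T}\,\big\|\,P_{U_T|A}\big)=I(U_T;Y_k,T)-I(U_T;A)\longrightarrow0.$$
The belief $P_{U_T|A}$ converges in law to $X_k$. By Pinsker's inequality, so does the belief of decoder $k$. Since $\gamma_k$ is bounded and lower semi-continuous, the lower limit of the encoder's gain is at least $\sum_k\mathbb E\gamma_k(X_k)$. ∎
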